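\documentclass[10pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Inapproximability of the Homogeneity\\ of Cluster Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The homogeneity of a sample of $n$ partitions is the largest fraction of the
sample that has a unique mean partition. Jain introduced this quantity, gave an
efficient lower bound, and left open how to compute it. We show that for every
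fixed number $\ell\ge3$ of clusters it is coNP-hard to distinguish the largest
possible homogeneity $1$ from the smallest possible homogeneity $1/n$. Thus no
efficient bound has a better approximation ratio than the trivial one, unless
$\mathrm{P}=\mathrm{NP}$. Deciding whether homogeneity exceeds $1/n$ is
$\Sigma_2^p$-complete. For two clusters a better ratio exists, but ratio
$n^{1-\varepsilon}$ remains hard. We then study large samples from an ensemble
of $N$ partitions with $\ell\ge3$ clusters. Their homogeneity converges to a
limit that is $\exists\R$-hard to approximate. This limit can be at least $0.9$
although no non-constant sample of size up to $2^{2^{N/60}}$ has a unique mean,
and a doubly exponential size is the worst possible. All constructions use
balanced hard partitions that are fixed points of k-means on a common dataset.
\end{abstract}

\tableofcontents

\section{Introduction}

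Consensus clustering summarizes several partitions of one dataset by a single
partition. A common choice is a mean partition, which minimizes the sum of
squared distances to the sample \cite{Dimitriadou2002}. Since cluster labels
are arbitrary, a sample may have several means. Jain \cite{JainH} proved that
the mean is unique if the sample lies in a small ball. For general samples he
defined the \emph{homogeneity} $H$ as the largest fraction of the sample that
has a unique mean. He left open how to compute $H$ efficiently and proposed a
lower bound, the $\alpha$-homogeneity, which counts the partitions in a small
ball. He also asked for conditions of uniqueness that go beyond such balls.

Later work shows that uniqueness is easy to obtain if the data may be changed.
Generic samples in orbit spaces of finite groups have a unique mean
\cite{Mixon2026}, and adding one small atom makes the mean of a distribution
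unique \cite{Huckemann2026,Hundrieser2024}. Homogeneity allows neither
operation, because it only discards partitions. On the computational side,
Mixon, Needham, and Willey \cite{Mixon2026} showed that finding a mean in an
orbit space is NP-hard, and they gave semidefinite certificates of optimality.
Deciding whether an optimum is unique is hard for many problems
\cite{Papadimitriou1984}, among them quadratic 0-1 programming
\cite{Deineko2013}. Closest to our question are the results that making a
minimum vertex cover unique by fixing \cite{Horiyama2024} or deleting
\cite{Fioravantes2025} few vertices is $\Sigma_2^p$-complete. These hardness
results concern exact solutions. They leave open that homogeneity could be
approximated well, and we know of no earlier result that limits such
approximations.

We determine how far the bound of \cite{JainH} can be improved in the worst
case. Our results for $n$ hard partitions with $\ell$ clusters are:
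\begin{enumerate}
\item \emph{Locked samples}. For $\ell\ge3$ there are arbitrarily large samples
with a unique mean in which every proper sub-sample of size at least two has
several means.

\item \emph{Optimal inapproximability}. For $\ell\ge3$ it is coNP-hard to
distinguish $H=1$ from $H=1/n$. Hence the best efficient approximation ratio is
exactly $n$, unless $\mathrm{P}=\mathrm{NP}$. Almost the same gap is
$\Sigma_2^p$-hard, so an exact solver for mean partitions does not remove the
difficulty.

\item \emph{Two clusters}. The condition $\ell\ge3$ is necessary. For $\ell=2$
ratio $\varepsilon n$ is achievable for every $\varepsilon>0$. Ratio
$n^{1-\varepsilon}$ is $\Sigma_2^p$-hard, and the Exponential Time Hypothesis
excludes ratio $n/(\log_2 n)^{2+\varepsilon}$.

\item \emph{Large samples}. For $\ell\ge3$, the weights under which given
partitions have a unique mean can encode any system of strict homogeneous
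quadratic inequalities in positive variables. Consequently, the large-sample
limit of $H$ is $\exists\R$-hard to approximate, and approaching it can take
doubly exponentially many draws. For $\ell=2$ the limit has a simple formula.
\end{enumerate}

Several tools are borrowed. The relation between means and optimal alignments
is from \cite{Dimitriadou2002,JainM}, and its link to cuts appears in
\cite{Mixon2026}. Arranging gadgets in a binary tree, such that only a path
survives in a no-instance, follows Bj\"orklund, Husfeldt, and Khanna
\cite{Bjorklund2004}. Inapproximability at the level $\Sigma_2^p$ was studied
for other problems by Umans \cite{Umans1999}. The fourth result is modeled on
the universality of order types \cite{Mnev1988,Shor1991} and on their doubly
exponential coordinates \cite{Goodman1989}.

Section \ref{sec:spaces} fixes the setting. Section \ref{sec:sample} treats
samples, Section \ref{sec:ensemble} treats their limits, and Section
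\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Partition Spaces}\label{sec:spaces}

We recall the setting of \cite{JainH}. To treat sub-samples and distributions
together, we attach weights to the partitions.

\subsection{Partitions}

Write $[k]=\{1,\dots,k\}$. Let $\mathcal{X}$ be the set of matrices in
$[0,1]^{\ell\times m}$ whose columns sum to one. Rows stand for clusters and
columns for data points. The group $\Pi$ of permutations of $[\ell]$ acts on
$\mathcal{X}$, where $g\in\Pi$ moves row $k$ to row $g(k)$. A \emph{partition}
$X$ is an orbit of this action, and the matrices $\mat X\in X$ are its
\emph{representations}. A partition is \emph{hard} if its entries are $0$ or
$1$. With the Frobenius norm, the distance of two partitions is
\[
\delta(X,Y)=\min\{\norm{\mat X-\mat Y}:\mat X\in X,\ \mat Y\in Y\}.
\]
The number $\ell$ is fixed throughout. Sample partitions are hard and are given
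as matrices, whereas means range over all partitions.

\subsection{Weighted Fr\'echet Functions}

Let $(X_i)_{i\in I}$ be a finite family of hard partitions. A \emph{weighting}
is a non-zero vector $w\in\R_{\ge0}^I$. It is \emph{non-trivial} if at least
two entries are positive. The \emph{means} of $w$ are the minimizers of
\[
F_w(Z)=\sum_{i\in I}w_i\,\delta(X_i,Z)^2 .
\]
We call $w$ \emph{homogeneous} if it has exactly one mean. A \emph{sub-sample}
is a non-empty set $T\subseteq I$, which we identify with its indicator vector.
The \emph{homogeneity} of $\Sn=(X_1,\dots,X_n)$ is
\[
H(\Sn)=\max\{|T|/n: T\subseteq[n]\text{ is homogeneous}\}.
\]
Singletons are homogeneous, so $1/n\le H(\Sn)\le1$.

\subsection{K-Means Families}

The experiments in \cite{JainH} run k-means repeatedly on one dataset. Our
examples can arise in this way. A \emph{k-means family} is a family of pairwise
different hard partitions with two properties:
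\begin{enumerate}
\item Every partition has $\ell$ clusters of equal size.
\item The data points can be placed in a Euclidean space such that, in every
partition of the family, every point is strictly closer to the centroid of its
own cluster than to the other centroids.
\end{enumerate}
All hardness results below hold for k-means families.

\section{Homogeneity of a Sample}\label{sec:sample}

This section constructs families whose homogeneous weightings are known
exactly. From them we derive the inapproximability of homogeneity for
$\ell\ge3$. Then we turn to $\ell=2$.

\subsection{Locked Samples}

We first show that three clusters suffice to make partitions depend on each
other, such that the loss of one of them destroys uniqueness.

\medskip

A \emph{coupling} on a finite set $V$ is a symmetric integer matrix
$J=(J_{uv})_{u,v\in V}$ with zero diagonal. Its \emph{size} is
$|V|+\sum_{u,v}|J_{uv}|$. For $w\in\R_{\ge0}^V$ and $A\subseteq V$ put
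\[
\cut_w(A)=\sum_{u\in A}\ \sum_{v\in V\setminus A}J_{uv}w_uw_v .
\]
We call $w$ \emph{cohesive} if $\cut_w(A)>0$ for every non-empty proper subset
$A$ of the support of $w$. A set is cohesive if its indicator vector is.

\begin{theorem}\label{thm:lock}
Let $\ell\ge3$, let $J$ be a coupling on $V$, and let
$\emptyset\ne K\subseteq V$. Let $D$ be a set of $|K|$ new indices. In time
polynomial in the size of $J$ one can construct a k-means family indexed by
$V\cup D$ for which a non-trivial weighting $w$ is homogeneous if and only if
\begin{enumerate}
\item $w_i>0$ for all $i\in K\cup D$, and
\item the restriction of $w$ to $V$ is cohesive.
\end{enumerate}
\end{theorem}

The idea is to give each partition two clusters that only one other partition,
its \emph{guard}, can tell apart. If the guard is missing, the labels of these
clusters can be exchanged at no cost, which yields a second mean. The guards
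form a cycle through $K\cup D$, so all of these partitions are needed. A third
cluster carries the coupling $J$.

If $K=V$ and $J_{uv}=1$ for all $u\neq v$, then $V$ is cohesive. This gives the
following example.

\begin{corollary}\label{cor:critical}
For every $\ell\ge3$ and every even $n$ there is a sample of $n$ partitions
whose only homogeneous sub-samples are the singletons and the whole sample.
\end{corollary}

Removing any one partition from this sample takes its homogeneity from the
maximum $1$ to the minimum $1/(n-1)$. In particular, the remark in
\cite[Section 3.4]{JainH} that all sub-samples of a homogeneous sample are
homogeneous does not hold. The lower bound of that paper does not depend on the
remark.

\subsection{Three or More Clusters}

We now show that the two extreme values of homogeneity cannot be told apart
efficiently.

\begin{theorem}\label{thm:three}
Let $\ell\ge3$ and $0<\varepsilon<1$.
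\begin{enumerate}
\item It is coNP-hard to distinguish $H(\Sn)=1$ from $H(\Sn)=1/n$.
\item It is $\Sigma_2^p$-hard to distinguish $H(\Sn)\ge1-n^{\varepsilon-1}$
from $H(\Sn)=1/n$.
\item Deciding whether $H(\Sn)>1/n$ is $\Sigma_2^p$-complete.
\end{enumerate}
\end{theorem}

Hardness always refers to deterministic polynomial-time reductions that send
yes-instances to the first case and no-instances to the second. We say that an
algorithm has \emph{ratio} $\rho(n)$ if, for all sufficiently large $n$ and all
samples $\Sn$, it returns a number $h$ with $H(\Sn)/\rho(n)\le h\le H(\Sn)$.
Every lower bound that is at least $1/n$ has ratio $n$. This includes
$\alpha$-homogeneity.

\begin{corollary}\label{cor:three}
Let $\ell\ge3$ and $0<\varepsilon<1$.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has a ratio
$\rho(n)<n$.
\item Unless $\mathrm{P}^{\mathrm{NP}}=\Sigma_2^p$, no polynomial-time
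algorithm with an NP oracle has ratio $(1-\varepsilon)n$.
\item Let $\mathcal{C}$ be a class of homogeneous samples that lies in NP.
Unless $\mathrm{NP}=\mathrm{coNP}$, infinitely many homogeneous samples of size
at least two have no sub-sample of size at least two in $\mathcal{C}$.
\end{enumerate}
\end{corollary}

The first assertion says that $\alpha$-homogeneity has the optimal ratio. The
second assertion covers algorithms that may compute exact means of sub-samples
and test them for uniqueness, because an NP oracle suffices for both tasks. The
third assertion limits all sufficient conditions of uniqueness that have a
short and efficiently checkable witness. Examples of witnesses are the center
of a ball or a dual solution of a convex relaxation, written with polynomially
many bits. Each such condition fails to certify even two partitions of some
sample whose mean is unique.

\subsection{Two Clusters}

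With two clusters, the samples of Corollary \ref{cor:critical} do not exist for
$n>2$. This leads to a better algorithm, but the gain is small.

\begin{proposition}\label{prop:split}
Let $\ell=2$. Every homogeneous sub-sample of size at least two is the disjoint
union of two homogeneous sub-samples.
\end{proposition}

Thus $H(\Sn)>1/n$ holds exactly if some pair is homogeneous, which can be
checked in polynomial time.

\begin{theorem}\label{thm:two}
Let $\ell=2$ and $0<\varepsilon<1$.
\begin{enumerate}
\item There is a polynomial-time algorithm with ratio $\varepsilon n$.
\item It is coNP-hard to distinguish $H(\Sn)=1$ from
$H(\Sn)\le n^{\varepsilon-1}$.
\item It is $\Sigma_2^p$-hard to distinguish $H(\Sn)\ge1-\varepsilon$ from
$H(\Sn)\le n^{\varepsilon-1}$.
\item Under the Exponential Time Hypothesis, no polynomial-time algorithm has
ratio $n/(\log_2n)^{2+\varepsilon}$.
\end{enumerate}
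\end{theorem}

\section{Homogeneity of an Ensemble}\label{sec:ensemble}

Non-uniqueness requires an exact tie. One may therefore hope that it disappears
when partitions are drawn repeatedly and occur with varying frequencies. This
section shows that large samples are indeed simple for two clusters, but not
for three.

\subsection{The Large-Sample Limit}

An \emph{ensemble} $Q$ is a distribution on different hard partitions
$X_1,\dots,X_N$ with probabilities $q_1,\dots,q_N>0$. We define
\[
H(Q)=\sup\Big\{\sum_i w_i:\ w\text{ is homogeneous and }w_i\le q_i
\text{ for all }i\Big\}.
\]

\begin{proposition}\label{prop:limit}
Let $Q$ be an ensemble.
\begin{enumerate}
\item If $\Sn$ consists of the first $n$ independent draws from $Q$, then
$H(\Sn)\to H(Q)$ almost surely.
\item Let $\ell=2$. Join $i$ and $j$ by an edge unless representations of $X_i$
and $X_j$ agree on exactly $m/2$ data points. Then $H(Q)$ is the largest
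probability of a connected component of this graph. Moreover, if some
non-trivial weighting is homogeneous, then so is some pair.
\end{enumerate}
\end{proposition}

\subsection{Universality}

For three clusters there is no such description, because the homogeneous
weightings can encode systems of polynomial inequalities.

\begin{theorem}\label{thm:universal}
Let $\ell\ge3$. Let $f_1,\dots,f_s$ be non-zero quadratic forms in $d$
variables with integer coefficients and with $e$ monomials in total. Put
\[
\Omega=\{x\in\R_{>0}^d: f_1(x)>0,\dots,f_s(x)>0\}.
\]
For every even $N>2(d+2e+s)$ there is a k-means family $X_1,\dots,X_N$ with the
following properties:
\begin{enumerate}
\item Every non-trivial homogeneous weighting satisfies
$(w_1,\dots,w_d)\in\Omega$.
\item Every $x\in\Omega$ extends to a positive homogeneous weighting in which
all but $d+2e$ entries equal the largest entry.
\end{enumerate}
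The family can be constructed in time polynomial in $N$ and in the sum of the
absolute values of the coefficients.
\end{theorem}

Recall that $\exists\R$ is the class of problems that reduce to the solvability
of polynomial equations and inequalities over the reals. It contains NP.

\begin{corollary}\label{cor:ER}
Let $\ell\ge3$ and $0<\varepsilon<1$. For the uniform ensemble $Q$ on $N$ given
partitions, it is $\exists\R$-hard to distinguish $H(Q)\ge1-N^{\varepsilon-1}$
from $H(Q)=1/N$.
\end{corollary}

In the no-instances of this reduction, every distribution on the $N$ partitions
other than a point mass has several means. These ties survive any resampling
and any choice of weights.

\subsection{Sample Size}

Finally, we ask how many draws are needed before $H(\Sn)$ approaches its limit.
The answer needs no assumption from complexity theory. A sample is
\emph{non-constant} if it contains two different partitions.

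\begin{theorem}\label{thm:size}
Let $\ell\ge3$.
\begin{enumerate}
\item For every positive multiple $N$ of $60$ there is a uniform ensemble $Q$
on a k-means family of $N$ partitions of $m=N^{O(1)}$ points such that
$H(Q)\ge0.9$, but no non-constant sample from $Q$ of size at most
$2^{2^{N/60}}$ is homogeneous.
\item If a family of $N$ different hard partitions of $m$ points has a
non-trivial homogeneous weighting, then some non-constant sample from this
family of size at most $(2m)^{2^{O(N)}}$ is homogeneous.
\end{enumerate}
\end{theorem}

Consider the ensemble of the first assertion. For all $n\le2^{2^{N/60}}$, the
value $H(\Sn)$ is just the largest relative frequency of a partition. The
variances of the relative frequencies sum to at most $1/n$, so
$\mathbb{E}\,H(\Sn)\le 1/N+1/\sqrt n$. Over this whole range homogeneity seems
to converge to $1/N$, although its limit is at least $0.9$.

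\section{Conclusion}\label{sec:conclusion}

For three or more clusters, no efficient lower bound of homogeneity has a
better worst-case ratio than $\alpha$-homogeneity, unless
$\mathrm{P}=\mathrm{NP}$. Under similar assumptions, more general certificates
of uniqueness do not help, and exact solvers for the mean do not gain a
constant factor. Large samples do not resolve the problem either. The limit of
homogeneity is hard to approximate, and it may show only after doubly
exponentially many draws.

Three limitations remain. For two clusters we do not know whether some ratio
$o(n)$ can be achieved in polynomial time. For $H(Q)$ we prove hardness but do
not identify the exact complexity class. Finally, our examples consist of
diverse partitions of high-dimensional data. They do not contradict the
favorable experiments in \cite{JainH}. They show that a guarantee which
explains such experiments must use more than the facts that the clusters are
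balanced and that k-means has converged.

\begin{thebibliography}{99}
\small
\bibitem{Basu1996} S.~Basu, R.~Pollack, and M.-F.~Roy. On the combinatorial and
algebraic complexity of quantifier elimination. \emph{J.~ACM} 43, 1996.
\bibitem{Bjorklund2004} A.~Bj\"orklund, T.~Husfeldt, and S.~Khanna.
Approximating longest directed paths and cycles. \emph{ICALP}, 2004.
\bibitem{Deineko2013} V.~G.~Deineko, B.~Klinz, and G.~J.~Woeginger. Uniqueness
in quadratic and hyperbolic 0-1 programming problems. arXiv:1312.0903, 2013.
\bibitem{Dimitriadou2002} E.~Dimitriadou, A.~Weingessel, and K.~Hornik. A
combination scheme for fuzzy clustering. \emph{Advances in Soft Computing},
2002.
\bibitem{Fioravantes2025} F.~Fioravantes, D.~Knop, N.~Melissinos, M.~Opler, and
M.~Vasilakis. Exact algorithms for distance to unique vertex cover.
arXiv:2502.05059, 2025.
\bibitem{Goodman1989} J.~E.~Goodman, R.~Pollack, and B.~Sturmfels. Coordinate
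representation of order types requires exponential storage. \emph{STOC}, 1989.
\bibitem{Horiyama2024} T.~Horiyama, Y.~Kobayashi, H.~Ono, K.~Seto, and
R.~Suzuki. Theoretical aspects of generating instances with unique solutions:
pre-assignment models for unique vertex cover. \emph{AAAI}, 2024.
\bibitem{Huckemann2026} S.~F.~Huckemann and A.~Lytchak. Dense uniqueness and
dense nonuniqueness of Fr\'echet means. arXiv:2610.11946, 2026.
\bibitem{Hundrieser2024} S.~Hundrieser, B.~Eltzner, and S.~F.~Huckemann. A
lower bound for estimating Fr\'echet means. arXiv:2402.12290, 2024.
\bibitem{IPZ2001} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have
strongly exponential complexity? \emph{J.~Comput.\ Syst.\ Sci.} 63, 2001.
\bibitem{JainH} B.~J.~Jain. Homogeneity of cluster ensembles.
arXiv:1602.02543, 2016.
\bibitem{JainM} B.~J.~Jain. The Mean Partition Theorem of consensus clustering.
arXiv:1604.06626, 2016.
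\bibitem{Matousek2014} J.~Matou\v{s}ek. Intersection graphs of segments and
$\exists\R$. arXiv:1406.2636, 2014.
\bibitem{Mixon2026} D.~G.~Mixon, T.~Needham, and N.~Willey. Certifiably correct
Fr\'echet means in orbit spaces. arXiv:2610.24191, 2026.
\bibitem{Mnev1988} N.~E.~Mn\"ev. The universality theorems on the
classification problem of configuration varieties and convex polytopes
varieties. \emph{Lecture Notes in Mathematics} 1346, 1988.
\bibitem{Papadimitriou1984} C.~H.~Papadimitriou. On the complexity of unique
solutions. \emph{J.~ACM} 31, 1984.
\bibitem{Shor1991} P.~W.~Shor. Stretchability of pseudolines is NP-hard.
\emph{Applied Geometry and Discrete Mathematics}, AMS, 1991.
\bibitem{Stockmeyer1976} L.~J.~Stockmeyer. The polynomial-time hierarchy.
\emph{Theoret.\ Comput.\ Sci.} 3, 1976.
\bibitem{Umans1999} C.~Umans. Hardness of approximating $\Sigma_2^p$
minimization problems. \emph{FOCS}, 1999.
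\end{thebibliography}

\appendix

\section{Preliminaries}

We list the external results that we use. Then we reduce uniqueness to a
discrete problem, realize instances of this problem by partitions, and encode
Boolean formulas.

\subsection{External Results}\label{app:external}

\begin{enumerate}
\item[(E1)] Let $\varphi(x,y)$ be a CNF formula with three literals per clause
and variables $x_1,\dots,x_r$, $y_1,\dots,y_{r'}$. Call it a
\emph{yes-instance} if $\varphi(\xi,\cdot)$ is unsatisfiable for some
assignment $\xi$ of $x$. Recognizing yes-instances is $\Sigma_2^p$-complete,
and it is coNP-complete for $r=0$ \cite{Stockmeyer1976}.
\item[(E2)] Under the Exponential Time Hypothesis, satisfiability of such
formulas with at most $k$ variables and clauses cannot be decided in time
$2^{o(k)}$ \cite{IPZ2001}.
\item[(E3)] Given a sign $\chi_{ijk}\in\{\pm1\}$ for all $1\le i<j<k\le r$, it
is $\exists\R$-complete to decide whether there are points
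$z_1,\dots,z_r\in\R^2$ with $\chi_{ijk}\det(z_j-z_i,z_k-z_i)>0$ for all triples
\cite{Matousek2014,Mnev1988,Shor1991}.
\item[(E4)] If finitely many strict inequalities of degree at most two in $N$
variables, with integer coefficients of bit length at most $\tau$, have a real
solution, then they have a rational solution whose numerators and denominators
have bit length $\tau2^{O(N)}$ \cite[Theorem 4.1.2]{Basu1996}.
\end{enumerate}

\subsection{Alignments}

Let $w$ be a weighting with support $T$. An \emph{alignment} is a tuple
$\mat Y=(\mat Y_i)_{i\in T}$ with $\mat Y_i\in X_i$. It is \emph{optimal} if it
maximizes
\[
A_w(\mat Y)=\sum_{\{i,j\}\subseteq T}w_iw_j\langle\mat Y_i,\mat Y_j\rangle .
\]
Here and below, such sums run over unordered pairs of different indices. The
group $\Pi$ acts on all components of an alignment simultaneously and preserves
$A_w$. The first half of the next proof is the known relation between means and
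alignments \cite{JainM,Mixon2026}.

\begin{lemma}\label{lem:align}
A weighting is homogeneous if and only if its optimal alignments form a single
orbit of $\Pi$.
\end{lemma}

\begin{proof}
Scale $w$ to have sum one and put
$\mat M_{\mat Y}=\sum_iw_i\mat Y_i\in\mathcal X$. For a representation $\mat Z$
of a partition $Z$ we have
\[
F_w(Z)=\min_{\mat Y}\sum_iw_i\norm{\mat Y_i-\mat Z}^2
=\min_{\mat Y}\big(m-\norm{\mat M_{\mat Y}}^2
+\norm{\mat M_{\mat Y}-\mat Z}^2\big).
\]
Moreover, $\norm{\mat M_{\mat Y}}^2=m\sum_iw_i^2+2A_w(\mat Y)$. Hence the
representations of the means are exactly the matrices $\mat M_{\mat Y}$ with
$\mat Y$ optimal.

The map $\mat Y\mapsto\mat M_{\mat Y}$ commutes with $\Pi$, so it remains to
show that it is injective on optimal alignments. Let $\mat Y$ and $\mat Y'$ be
optimal with the same image $\mat M$, and put
$\mat\Delta_i=w_i(\mat Y'_i-\mat Y_i)$. Replacing the single component
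$\mat Y_i$ by $\mat Y_i'$ does not improve $\mat Y$. Thus
$2\langle\mat M,\mat\Delta_i\rangle+\norm{\mat\Delta_i}^2\le0$. Summing over
$i$ and using $\sum_i\mat\Delta_i=0$ gives $\mat\Delta_i=0$ for all $i$.
\end{proof}

Thus $w$ is homogeneous if and only if some alignment $\mat Y$ satisfies
\begin{equation}\label{eq:strict}
A_w(\mat Y)>A_w(\mat Y')\qquad
\text{for all $\mat Y'$ outside the orbit of $\mat Y$.}
\end{equation}
In particular, the homogeneous weightings with support $T$ form an open cone in
$\R_{>0}^T$.

\subsection{Link Systems}

A \emph{link} on an index set $I$ is a tuple $(i,p;j,q)$ with different
$i,j\in I$ and with $p,q\in[\ell]$. A tuple $g=(g_i)$ of permutations in $\Pi$
\emph{satisfies} this link if $g_i(p)=g_j(q)$. A \emph{link system} is a finite
list of links, each with an integer \emph{value}. Let $L_{ij}(g_i,g_j)$ be the
total value of the satisfied links between $i$ and $j$.

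\begin{lemma}\label{lem:realize}
For every link system there is a k-means family with representations
$(\mat X_i)_{i\in I}$ and constants $\gamma>0$ and $c_{ij}$ such that
\begin{equation}\label{eq:realize}
\langle g_i\mat X_i,g_j\mat X_j\rangle=c_{ij}+\gamma L_{ij}(g_i,g_j)
\qquad\text{for all }i\ne j\text{ and }g_i,g_j\in\Pi .
\end{equation}
It can be constructed in time polynomial in $|I|$ and in the sum of the
absolute values of the links.
\end{lemma}

\begin{proof}
\step{1} A link $(i,p;j,q)$ of value $-1$ can be replaced by the links
$(i,p;j,q')$, $q'\neq q$, of value $1$. This changes $L_{ij}$ by a constant.
After repeating links, we may assume that there are $R$ links, all of value
$1$.

\step{2} Choose different vectors $b_h\in\{0,1\}^t$ for $h\in I$, where
$t=\lceil\log_2|I|\rceil$. Identify $[\ell]$ with $\Z_\ell$ and define
\[
\psi_h(x)=x_0+\sum_{k=1}^tb_{hk}x_k,\qquad
x=(x_0,\dots,x_t)\in\Z_\ell^{t+1}.
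\]
If $b_h$ and $b_{h'}$ differ in coordinate $k$, then
$(x_0,x_k)\mapsto(\psi_h(x),\psi_{h'}(x))$ is a bijection of $\Z_\ell^2$ when
the other coordinates are fixed. So for uniform $x$, the values $\psi_h(x)$ are
uniform and pairwise independent.

\step{3} The dataset consists of $2R+1$ blocks. Each block is a copy of
$\Z_\ell^{t+1}\times[(\ell-1)!]$. In $R+1$ \emph{neutral} blocks, $\mat X_h$
assigns the point $(x,\cdot)$ to cluster $\psi_h(x)$. Each link $(i,p;j,q)$
owns one further block. There we read the second coordinate as a permutation
$\pi\in\Pi$ with $\pi(p)=q$. The matrix $\mat X_j$ assigns $(x,\pi)$ to cluster
$\pi(\psi_i(x))$, and every other $\mat X_h$ assigns it to $\psi_h(x)$.

Every cluster contains a $1/\ell$ fraction of every block. Within a block, the
labels of two partitions are independent unless the block belongs to a link
between them. The neutral blocks show that the partitions are pairwise
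different.

\step{4} The left side of \eqref{eq:realize} counts the points that receive
equal labels. A block with independent labels contributes a constant. The block
of a link $(i,p;j,q)$ contributes $\ell^t$ times the number of pairs $(k,\pi)$
with $\pi(p)=q$ and $\pi(k)=\tau(k)$, where $\tau=g_j^{-1}g_i$. If $\tau(p)=q$,
this number is $(\ell-1)!+(\ell-1)(\ell-2)!$. Otherwise it is
$(\ell-2)(\ell-2)!$. This proves \eqref{eq:realize} with
$\gamma=\ell^{t+1}(\ell-2)!$.

\step{5} Place each data point at the concatenation of its columns in all
matrices $\mat X_h$. Fix $i$. For $h\ne i$ let $\beta_h$ be the fraction of
blocks that belong to links between $i$ and $h$, so that $\sum_h\beta_h<1/2$.
Let $e_1,\dots,e_\ell$ be the unit vectors and $u$ the uniform probability
vector in $\R^\ell$. The centroid of cluster $k$ of $\mat X_i$ has $i$-th
component $e_k$. Its $h$-th component is $u+\beta_h(\nu-u)$ for some
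probability vector $\nu$. For every $p$, the number
\[
\norm{e_p-u-\beta_h(\nu-u)}^2
=\norm{e_p-u}^2-2\beta_h(\nu_p-1/\ell)+\beta_h^2\norm{\nu-u}^2
\]
varies by at most $3\beta_h$ as $\nu$ varies. When we pass from the centroid of
a point's own cluster to another centroid, component $i$ adds $2$ to the
squared distance. The other components subtract less than $3/2$. Hence the
partitions form a k-means family. The inequalities are strict, so coinciding
data points can be separated by a small perturbation.
\end{proof}

The rows of each $\mat X_i$ are different. Therefore alignments correspond
bijectively to tuples $g\in\Pi^T$. By Lemma \ref{lem:align}, a weighting $w$ of
this family with support $T$ is homogeneous if and only if the maximizers of
\begin{equation}\label{eq:score}
\sum_{\{i,j\}\subseteq T}w_iw_jL_{ij}(g_i,g_j)
\end{equation}
form one orbit under simultaneous left multiplication.

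\subsection{Ground States}\label{app:ground}

Let $J$ be a coupling on $V$. The \emph{ground states} of a non-empty set
$T\subseteq V$ are the maximizers $\sigma\in\{\pm1\}^T$ of
$\sum_{\{u,v\}\subseteq T}J_{uv}\sigma_u\sigma_v$. They come in pairs
$\pm\sigma$. Flipping a set $A\subseteq T$ in a constant state lowers the sum
by $2\cut_T(A)$. Hence $T$ is cohesive if and only if the two constant states
are its only ground states.

\begin{lemma}\label{lem:gadget}
Let $\varphi$ be a formula as in (E1) with $s$ clauses. In polynomial time one
can construct a coupling of polynomial size on a disjoint union
$V=K\cup\{o_1,\dots,o_r\}$, with $|K|=r+r'+2s+3$ and with three \emph{ports}
$a,b,c\in K$, such that the following holds. Let
$\{a,b,c\}\subseteq T\subseteq V$, and let $\xi^T$ set $x_k$ to true exactly if
$o_k\in T$.
\begin{enumerate}
\item If $K\subseteq T$ and $\varphi(\xi^T,\cdot)$ is unsatisfiable, then $T$
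is cohesive.
\item Otherwise $T$ has at least four ground states.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{1} Encode true by $1$ and false by $-1$. Let $U$ consist of the variables
of $\varphi$, two vertices $C',C''$ for each clause $C$, and the port $c$. Put
$K=U\cup\{a,b\}$. Let $\lambda_C(\sigma)$ be the sum of the three literal
values $\pm\sigma_v$ of $C$, and define
\[
P(\sigma)=\sum_C\big(\lambda_C(\sigma)-\sigma_{C'}-\sigma_{C''}-\sigma_a\big)^2.
\]
A clause is satisfied exactly if $\lambda_C\in\{-1,1,3\}$. So for $\sigma_a=1$,
an assignment of the variables extends to a zero of $P$ if and only if it
satisfies $\varphi$. The value $P_1$ of $P$ at the all-ones state is a multiple
of four. Put
\[
R(\sigma)=-P(\sigma)+\sum_{k=1}^r\Big(2\sigma_{o_k}
(\sigma_a-\sigma_b+2\sigma_{x_k})-\sigma_{x_k}(\sigma_a-\sigma_b)\Big).
\]
Using $\sigma_v^2=1$, expand $R$ as a constant plus an integer combination of
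products $\sigma_u\sigma_v$ with $u\neq v$. Let $B$ be the sum of the absolute
values of all coefficients, including the constant. Set
\[
W=B+r+P_1+1,\qquad \kappa=r+P_1/2-W|U|,
\]
\[
E(\sigma)=R(\sigma)+W(\sigma_a+\sigma_b)\sum_{u\in U}\sigma_u
+\kappa\,\sigma_a\sigma_b .
\]
Let $J_{uv}$ be the coefficient of $\sigma_u\sigma_v$ in $E$. Write $E_T$ and
$R_T$ for the functions obtained by deleting all products with a factor outside
$T$. Then $|R_T|\le B$, and the ground states of $T$ are the maximizers of
$E_T$. By symmetry we fix $\sigma_a=1$.

\step{2} Suppose that $U\not\subseteq T$. States with $\sigma_b=1$ have
$E_T\le B+2W(|U|-1)+\kappa$. States with $\sigma_b=-1$ have
$E_T\ge-B-\kappa$. The first bound minus the second is $2B-2W+2r+P_1<0$. So all
maximizers have $\sigma_b=-1$. For such states $E_T$ does not depend on
$\sigma_c$. Hence there are at least two maximizers with $\sigma_a=1$, and at
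least four in total.

\step{3} Suppose that $U\subseteq T$, and let $\omega$ be the number of
vertices $o_k$ in $T$. First consider states with $\sigma_b=1$. Since $4W>2B$,
the best of them have $\sigma_u=1$ on $U$. Then each $o_k\in T$ contributes
$4\sigma_{o_k}$. Thus the all-ones state is the only best state with
$\sigma_b=1$. Its value is
\[
-P_1+4\omega+2W|U|+\kappa=4\omega+2r-\kappa .
\]
Now let $\sigma_b=-1$. If $o_k\in T$, the maximum of the $k$-th summand of $R$
over $\sigma_{o_k}$ is $4+2\sigma_{x_k}$. If $o_k\notin T$, what remains of
this summand is $-2\sigma_{x_k}$. So the best value with $\sigma_b=-1$ is
\[
4\omega-\kappa+\max_\sigma\Big(2\sum_{k=1}^r\xi_k^T\sigma_{x_k}-P(\sigma)\Big)
\le4\omega+2r-\kappa .
\]
Equality holds exactly if $\varphi(\xi^T,\cdot)$ is satisfiable. In this case
there are at least four ground states. Otherwise the constant states are the
only ones.
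\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lock}}

Part 1 defines a link system, Part 2 reduces to three labels, and Parts 3--5
count the maximizers of \eqref{eq:score}.

\step{1} Write $K=\{v_1,\dots,v_t\}$ and $D=\{d_1,\dots,d_t\}$, and put
$v_{t+1}=v_1$. Define the guard $\Gamma(j)$ of an index $j$ by
\[
\Gamma(v_k)=d_k,\qquad\Gamma(d_k)=v_{k+1},\qquad
\Gamma(v)=d_1\ \text{ for }v\in V\setminus K .
\]
A non-empty set $T\subseteq V\cup D$ satisfies $\Gamma(T)\subseteq T$ if and
only if $K\cup D\subseteq T$. We apply Lemma \ref{lem:realize} to the following
links.
\begin{itemize}
\item \emph{Color links}: $(u,1;v,1)$ of value $J_{uv}$ for each pair
$\{u,v\}\subseteq V$; $(d_k,1;d_{k+1},1)$ of value $1$ for $k<t$; and
$(v_1,1;d_1,1)$ of value $-1$.
\item \emph{Guard links}: $(j,2;\Gamma(j),1)$ of value $-1$ for each index $j$.
\item \emph{Pins}: $(i,p;j,p)$ for each pair $\{i,j\}$ and each
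$4\le p\le\ell$. The value of a pin is one plus the sum of the absolute values
of all color links and guard links.
\end{itemize}
Fix a weighting $w$ whose support $T$ has at least two elements.

\step{2} Given $g\in\Pi^T$, call $i$ and $j$ equivalent if $g_i$ and $g_j$
agree on $\{4,\dots,\ell\}$. Multiply all $g_i$ of one class from the left by a
common permutation such that they fix $4,\dots,\ell$. Do this for every class.
Within a class, $L_{ij}$ is unchanged. A pair from different classes gains at
least one pin, so its $L_{ij}$ strictly increases. Hence every maximizer of
\eqref{eq:score} has only one class.

Each orbit of maximizers therefore contains exactly six tuples that fix
$4,\dots,\ell$. From now on we consider only such tuples and regard the $g_i$
as permutations of $[3]$. The weighting $w$ is homogeneous if and only if there
are exactly six maximizers.

\step{3} Suppose that $j\in T$ and $\Gamma(j)\notin T$. Then no link within $T$
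involves $g_j(2)$ or $g_j(3)$. Exchanging these two values in a maximizer gives
another maximizer. The two tuples agree at the other indices of $T$, so they
lie in different orbits. Hence the first condition of the theorem is necessary.
Assume from now on that $K\cup D\subseteq T$.

\step{4} Call $\theta_j=g_j(1)$ the color of $j$. The color links depend only
on the coloring $\theta$. Given $\theta$, each $g_j$ can be completed in two
ways, and this choice affects only the guard link of $j$. If
$\theta_j\ne\theta_{\Gamma(j)}$, exactly one completion leaves this link
unsatisfied. If $\theta_j=\theta_{\Gamma(j)}$, both do. Guard links have
negative value. So the maximizers are obtained by taking a coloring that is
optimal for the color links and completing it such that no guard link is
satisfied. Every optimal coloring has such a completion, and it has only one if
$\theta_j\ne\theta_{\Gamma(j)}$ for all $j\in T$.

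\step{5} A coloring is optimal if and only if it is constant on $D$, satisfies
$\theta_{d_1}\ne\theta_{v_1}$, and maximizes
\[
\Phi(\theta)=\sum_{\{u,v\}\subseteq T\cap V}J_{uv}w_uw_v\,
\ind{\theta_u=\theta_v}.
\]
Let $A_1,A_2,A_3$ be the color classes in $T\cap V$. Then
\[
\Phi(\text{constant})-\Phi(\theta)=\tfrac12\sum_{k=1}^3\cut_w(A_k).
\]
Suppose that the restriction of $w$ to $V$ is cohesive. Then only the three
constant colorings of $T\cap V$ maximize $\Phi$. Each has two optimal
extensions to $D$. Since $\Gamma$ maps $V$ into $D$ and $D$ into $V$, each
extension has one completion. There are six maximizers, and $w$ is homogeneous.

Otherwise some non-empty proper subset $A$ of $T\cap V$ has $\cut_w(A)\le0$.
The coloring with classes $A$ and $(T\cap V)\setminus A$ is at least as good as
a constant one. So some non-constant coloring maximizes $\Phi$. Permuting its
colors gives six maximizers of $\Phi$, each with two optimal extensions to $D$.
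There are at least twelve maximizers, and $w$ is not homogeneous. \qed

\subsection{Proof of Theorem \ref{thm:three} and Corollary \ref{cor:three}}

\step{1} Given $\varphi$, apply Theorem \ref{thm:lock} to the coupling and the
set $K$ of Lemma \ref{lem:gadget}. We obtain a sample of $n=2|K|+r$ partitions.
Its homogeneous sub-samples of size at least two are exactly the sets $T\cup D$
such that $K\subseteq T\subseteq V$ and $\varphi(\xi^T,\cdot)$ is
unsatisfiable. Every assignment of $x$ is of the form $\xi^T$. Hence
$H(\Sn)\ge1-r/n$ for yes-instances, and $H(\Sn)=1/n$ for no-instances.

By (E1), the case $r=0$ proves Theorem \ref{thm:three}(1). Adding unused
$y$-variables makes $n$ larger than $r^{1/\varepsilon}$ and than any given
constant. This proves Theorem \ref{thm:three}(2) and the hardness part of
Theorem \ref{thm:three}(3).

\step{2} By \eqref{eq:strict}, we have $H(\Sn)>1/n$ if and only if there are a
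set $T$ with $|T|\ge2$ and an alignment $\mat Y$ of $T$ such that every
alignment of $T$ lies in the orbit of $\mat Y$ or has a smaller value of $A_T$.
The last condition can be tested in polynomial time for each alignment. So the
problem lies in $\Sigma_2^p$.

\step{3} On the no-instances of Part 1, an approximation algorithm returns at
most $1/n$. On the yes-instances with $r=0$, an algorithm with ratio
$\rho(n)<n$ returns more than $1/n$. The same holds for ratio
$(1-\varepsilon)n$ on yes-instances that are padded such that
$r/n<\varepsilon$. This proves the first two assertions of the corollary.

Suppose that the third assertion fails for $\mathcal C$. Take $r=0$ and make
$n$ larger than the size of all exceptional samples. Then $\varphi$ is
unsatisfiable if and only if some sub-sample of size at least two lies in
$\mathcal C$. This condition is in NP, so $\mathrm{NP}=\mathrm{coNP}$. \qed

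\subsection{Proof of Prop.~\ref{prop:split}}

\step{1} Fix representations and let $z_i\in\{\pm1\}^m$ be the first row of
$\mat X_i$ minus its second row. An alignment is a choice of signs $\sigma_i$,
and $\langle\mat Y_i,\mat Y_j\rangle
=(m+\sigma_i\sigma_j\langle z_i,z_j\rangle)/2$. Put
$J_{ij}=\langle z_i,z_j\rangle$ for $i\neq j$. By Lemma \ref{lem:align}, a
weighting $w$ with support $T$ is homogeneous if and only if
\begin{equation}\label{eq:ising}
\sum_{\{i,j\}\subseteq T}J_{ij}w_iw_j\sigma_i\sigma_j
\end{equation}
has exactly two maximizers.

\step{2} Let $T$ be homogeneous with $|T|\ge2$. Choose the representations such
that its ground states are constant. Then $T$ is cohesive. Let $A$ minimize
$\cut_T$ among the non-empty proper subsets of $T$. If $A$ is the disjoint
union of non-empty sets $A_1$ and $A_2$, then
\[
2\cut_A(A_1)=\cut_T(A_1)+\cut_T(A_2)-\cut_T(A)\ge\cut_T(A)>0 .
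\]
So $A$ is cohesive and therefore homogeneous. The set $T\setminus A$ also
minimizes $\cut_T$, so it is homogeneous as well. \qed

\subsection{Proof of Theorem \ref{thm:two}}

\step{1} Put $k_0=\lceil1/\varepsilon\rceil$. The algorithm tests all
sub-samples of size at most $2k_0$ by enumerating their states, and it reports
the largest homogeneous fraction found. If $nH(\Sn)\le2k_0$, the result is
exact. Otherwise start from a largest homogeneous sub-sample, apply
Prop.~\ref{prop:split} repeatedly, and always keep the larger part. This
reaches a homogeneous sub-sample whose size lies between $k_0$ and $2k_0$. So
the result is at least $k_0/n\ge H(\Sn)/(\varepsilon n)$. This proves the first
assertion.

\step{2} Given $\varphi$, take the coupling of Lemma \ref{lem:gadget} and let
$k$ be its number of vertices. Place one copy at each node of a complete binary
tree with $t$ levels. At each inner node, couple port $b$ to port $a$ of the
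left child and port $c$ to port $a$ of the right child, both with value $1$.
Call these pairs \emph{bridges}. We obtain a coupling $J$ on $n=k(2^t-1)$
vertices.

Apply Lemma \ref{lem:realize} with $\ell=2$ to the links $(u,1;v,1)$ of value
$J_{uv}$, one for each pair. If $\sigma_u$ is the sign of $g_u$, then
$\ind{g_u(1)=g_v(1)}=(1+\sigma_u\sigma_v)/2$. By \eqref{eq:score}, a sub-sample
is homogeneous if and only if it has exactly two ground states.

\step{3} For a sub-sample $T$ and a node $\nu$, let $T_\nu$ be the part of $T$
in the copy at $\nu$. Consider the forest whose nodes are those with
$T_\nu\neq\emptyset$ and whose edges are the bridges with both ends in $T$. Let
it have $\zeta$ components, and let $T_\nu$ have $2n_\nu$ ground states. Choose
a pair of opposite ground states at each node of the forest. Then there are
exactly $2^\zeta$ ways to pick one state from each pair such that the two ends
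of every edge of the forest agree. These states maximize the contributions of
all copies and all bridges simultaneously, so they are precisely the ground
states of $T$. Their total number is $2^\zeta\prod_\nu n_\nu$. Hence $T$ is
homogeneous if and only if the forest is connected and all $n_\nu$ equal one.

\step{4} For a yes-instance, take in each copy a cohesive set that contains
$K$. This gives $H(\Sn)\ge1-r/k$. For a no-instance, let $T$ be homogeneous. By
Lemma \ref{lem:gadget}, no $T_\nu$ contains all three ports. So the forest is
connected and has maximum degree at most two. It is a path with at most $2t-1$
nodes, and $H(\Sn)\le2kt/n$.

\step{5} Add unused $y$-variables until $k\ge r/\varepsilon$ and $k$ exceeds a
suitable constant. Choose the least $t$ with $2^t-1\ge k^{2/\varepsilon}$. Then
$n$ is polynomial in $k$. Moreover, $k\le n^{\varepsilon/2}$ and
$2t\le2\log_2n\le n^{\varepsilon/2}$, so $2kt\le n^\varepsilon$. By (E1), this
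proves the third assertion and, for $r=0$, the second.

\step{6} Finally, take $r=0$ and $t=\lceil k^{1/(1+\varepsilon/2)}\rceil$. For
large $k$ we have
\[
2kt\le2t^{2+\varepsilon/2}<t^{2+\varepsilon}\le(\log_2n)^{2+\varepsilon}.
\]
An algorithm with ratio $n/(\log_2n)^{2+\varepsilon}$ therefore separates the
two cases of Part 4. Constructing the sample and running a polynomial-time
algorithm on it takes time $(k2^t)^{O(1)}=2^{o(k)}$. Since $k=r'+2s+3$, this
contradicts (E2). \qed

\subsection{Proof of Prop.~\ref{prop:limit}}

\step{1} The relative frequencies $\hat q_i$ converge to $q_i$ almost surely. A
largest homogeneous sub-sample gives a homogeneous weighting $w\le\hat q$ with
sum $H(\Sn)$. Dividing $w$ by $\max_i\hat q_i/q_i$ shows that
$H(\Sn)\le H(Q)\max_i\hat q_i/q_i$. Thus $\limsup H(\Sn)\le H(Q)$.

Conversely, let $w\le q$ be homogeneous and $0<\eta<1$. For large $n$, the
integers $\lfloor(1-\eta)nw_i\rfloor$ are at most $n\hat q_i$. They form a
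weighting with the same support as $w$, which is homogeneous for large $n$ by
\eqref{eq:strict}. Thus $\liminf H(\Sn)\ge(1-\eta)\sum_iw_i$. The first
assertion follows.

\step{2} Let $\ell=2$. The edges of the graph are the pairs with $J_{ij}\ne0$
in \eqref{eq:ising}. If the support of $w$ meets two components, we can flip
the signs in one of them without changing \eqref{eq:ising}. So a homogeneous
weighting is supported in one component.

Conversely, let $T$ be a component and let $\sigma'\neq\pm\sigma$ be states on
$T$. Since $T$ is connected, some edge satisfies
$\sigma_i\sigma_j\neq\sigma_i'\sigma_j'$. The values of \eqref{eq:ising} at
$\sigma$ and $\sigma'$ therefore differ by a non-zero polynomial in $w$. Hence
almost all weightings with support $T$ are homogeneous. Among them are
weightings below $(q_i)_{i\in T}$ and arbitrarily close to it. This proves the
formula. Finally, a non-trivial homogeneous weighting requires an edge, and
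every edge is a homogeneous pair. \qed

\subsection{Proof of Theorem \ref{thm:universal}}

\step{1} Write each monomial $\mu$ of each form as
$c_\mu x_{i(\mu)}x_{j(\mu)}$ with $c_\mu\ne0$. Monomials of different forms
count as different. The set $V$ consists of the variables $1,\dots,d$, a
\emph{copy} $t_\mu$ and a \emph{probe} $p_\mu$ for each monomial, and
$N/2-d-2e\ge s+1$ \emph{hubs}. For $k\in[s]$, the \emph{group} $G_k$ consists
of the copies that belong to $f_k$ and of one hub of its own. The group $G_0$
consists of the variables and the remaining hubs. Probes belong to no group.

Couple each hub with value $1$ to each non-hub of its group. Moreover, put
\[
J_{t_\mu,j(\mu)}=c_\mu,\qquad J_{p_\mu,i(\mu)}=\sgn c_\mu,\qquad
J_{p_\mu,t_\mu}=-\sgn c_\mu .
\]
All other pairs have value zero. Theorem \ref{thm:lock} with $K=V$ gives a
family of $N$ partitions. Its non-trivial homogeneous weightings are the
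positive weightings that are cohesive on $V$.

\step{2} Let $w$ be such a weighting and $x=(w_1,\dots,w_d)$. We have
\begin{equation}\label{eq:probe}
\cut_w(\{p_\mu\})=w_{p_\mu}\,\sgn(c_\mu)\,(x_{i(\mu)}-w_{t_\mu}).
\end{equation}
This number is positive, so $c_\mu w_{t_\mu}<c_\mu x_{i(\mu)}$. Fix $k\in[s]$.
Let $A$ consist of $G_k$ and of the probes of $f_k$ with $c_\mu<0$. For each
probe of $f_k$, the set $A$ separates the pair with negative coupling and does
not separate the pair with positive coupling. The only other separated pairs
with non-zero coupling are $\{t_\mu,j(\mu)\}$ for $\mu$ in $f_k$. Therefore
\[
0<\cut_w(A)<\sum_{\mu\text{ in }f_k}c_\mu w_{t_\mu}x_{j(\mu)}<f_k(x).
\]
This proves the first property.

\step{3} Let $x\in\Omega$. Give variable $i$ the weight $x_i$ and put
$w_{t_\mu}=x_{i(\mu)}-\eta\sgn c_\mu$. Choose $\eta>0$ so small that these
weights and all numbers
\[
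b_k=\sum_{\mu\text{ in }f_k}c_\mu w_{t_\mu}x_{j(\mu)}
\]
are positive. Give all probes a weight $\eta'>0$. Give all hubs and all indices
in $D$ a weight $\Lambda$. We choose first $\eta'$ and then $\Lambda$.

Let $A$ be a non-empty proper subset of $V$ that splits no group. Then
$\cut_w(A)$ does not depend on $\Lambda$. Passing to the complement, we may
assume that $A\cap G_0=\emptyset$. If $A$ consists of probes, then
$\cut_w(A)=|A|\eta\eta'>0$ by \eqref{eq:probe}. Otherwise $\cut_w(A)$ tends to
$\sum_{k:G_k\subseteq A}b_k>0$ as $\eta'\to0$. Fix $\eta'$ such that all these
cuts are positive.

If $A$ splits a group, it separates a hub from a non-hub of this group. All
non-zero couplings of hubs are positive, so $\cut_w(A)\to\infty$ as
$\Lambda\to\infty$. For large $\Lambda$, the weighting is cohesive on $V$ and
its largest entry is $\Lambda$. Only the $d+2e$ variables, copies, and probes
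have a different weight. This proves the second property. \qed

\subsection{Proof of Corollary \ref{cor:ER} and Theorem \ref{thm:size}}

\step{1} Let $Q$ be uniform on the family of Theorem \ref{thm:universal}. If
$\Omega=\emptyset$, only trivial weightings are homogeneous, and $H(Q)=1/N$.
Otherwise scale the weighting of Theorem \ref{thm:universal}(2) such that its
largest entry is $1/N$. This gives
\begin{equation}\label{eq:HQ}
H(Q)\ge1-\frac{d+2e}{N}.
\end{equation}

\step{2} Each expression $\chi_{ijk}\det(z_j-z_i,z_k-z_i)$ in (E3) is a
quadratic form in the coordinates of the points. It has six monomials with
coefficients $\pm1$. These forms are invariant under translations, so we may
require all coordinates to be positive. Apply Part 1 with the least even
$N>2(d+2e+s)$ that satisfies $N^\varepsilon\ge d+2e$. This proves Corollary
\ref{cor:ER}.

\step{3} Let $N=60r$. Take the variables $x_0,\dots,x_r$ and the forms
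\[
x_0x_1-4x_0^2,\qquad x_0x_k-x_{k-1}^2\quad(2\le k\le r).
\]
Here $d=r+1$, $e=2r$, and $s=r$, so $N>2(d+2e+s)$. The inequalities say that
$x_1/x_0>4$ and $x_k/x_0>(x_{k-1}/x_0)^2$. Thus $\Omega\ne\emptyset$, and
\eqref{eq:HQ} gives $H(Q)\ge1-(5r+1)/(60r)\ge0.9$. By induction, every
$x\in\Omega$ satisfies $x_r/x_0>2^{2^r}$.

The multiplicities of a non-constant homogeneous sample form a non-trivial
homogeneous weighting. By Theorem \ref{thm:universal}(1), they yield an integer
point of $\Omega$. So the sample has more than $2^{2^r}$ members. The
construction takes polynomial time, so $m=N^{O(1)}$. This proves Theorem
\ref{thm:size}(1).

\step{4} Let $w$ be a non-trivial homogeneous weighting with support $T$ and
optimal alignment $\mat Y$. Regard \eqref{eq:strict} and the conditions
$w_i>0$, $i\in T$, as a system in the unknowns $(w_i)_{i\in T}$. It consists of
strict inequalities of degree at most two, with integer coefficients of
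absolute value at most $m$. By (E4) it has a rational solution of bit length
$2^{O(N)}\log_2(2m)$. Multiplying by all denominators gives a positive integer
solution with sum at most $(2m)^{2^{O(N)}}$. The sample with these
multiplicities is non-constant and homogeneous. This proves Theorem
\ref{thm:size}(2). \qed

\end{document}
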